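# How Many Resubmissions Can a Capped Exam Bear? The Exact Exponent for Finitely Valued I.I.D. Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A skill registry must let authors resubmit while keeping the chance of admitting any useless version below $\alpha$. Chettupalli and Dingari (2026) priced this protection for gates whose exams are fixed in advance. We find its first-order price over all gates, including those that use earlier transcripts, when each version may be run on at most $N$ variants. We assume that scores take finitely many values and are i.i.d. within an exam. An honest author's useless versions may have any laws in a compact set $S$ of full-support null laws. With $\alpha=e^{-AN}$ and $e^{RN}$ attempts, put
$$\nu^*=\max_{Q\text{ null}}\frac{A+h(Q)}{\mathrm{KL}(P\|Q)},$$
where $P$ is the helpful version's law and $h$ is read off the polynomially convex hull of an explicit set built from $S$ and $R$. If $\nu^*<1$, the optimal worst-case cost of admission is $(\nu^*+o(1))N$ variants. If $\nu^*>1$, no valid gate keeps its power over all the attempts. One gate, which knows none of $P$, $S$ and $R$, attains this threshold and is valid against adaptive authors. In a binary example, memory asymptotically doubles the exponent of the number of attempts when $S$ is an arbitrarily fine finite grid of an interval, and leaves it asymptotically unchanged when $S$ is the whole interval.

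## 1 Introduction

A registry decides whether to list an agent skill by running the agent with and without it on hidden task variants. An author whose skill is refused can edit it and try again, so the error guarantee has to cover the whole lineage of versions. Chettupalli and Dingari (2026) obtain this guarantee by spending $\alpha$ over the attempts. They show that, at power one and up to additive constants, the helpful version then needs
$$\frac{\log(1/\alpha)+H(\pi)}{K_{\inf}}\tag{1}$$
variants. Here $\pi$ is the law of the attempt at which that version arrives, and $K_{\inf}$ is its divergence from the nearest null law. Their lower bound applies only to exams fixed before the lineage starts.

Their deployed gate also caps each exam, at 600 variants. They observe that under a cap the shrinking levels eventually leave late attempts without power. A gate with memory might last longer, because earlier transcripts can show that the refused versions were never close to passing. But the cap also limits what those transcripts reveal, and a dishonest author can mix borderline versions in with ordinary failures.

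We ask how many attempts a capped gate can support, and how long the admitting exam must be, when the gate may use its history in any way. All results assume finitely many score values, i.i.d. scores within each exam, and a compact set $S$ of full-support laws for the honest author's useless versions.

**Findings.**

1. **A hiding exponent sets the price for every gate** (Theorem 3). Among $e^{RN}$ attempts, an author can conceal about $e^{Nh(Q)}$ versions with null law $Q$. This forces a cost of $\nu^*N$ variants to first order. Below that cost, power averaged over the attempts tends to zero on some honest history.
2. **One gate attains the bound on every instance** (Proposition 1, Theorem 3). It audits a fraction $1/N$ of the versions and uses no model of the honest author.
3. **The exponent is given by a polynomial hull** (Theorem 4, Proposition 5). It has a closed form when $S$ is finite. For a single useless law it is a maximum over Rényi orders between 1 and 2.
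4. **For uniform $\pi$, the threshold equals the entropy price (1) exactly when $S$ contains a least-favourable law** (Corollary 6). Otherwise, if $0<A<K_{\inf}$, exponentially many attempts at a small enough rate cost nothing to first order.
5. **A finite grid of useless laws can behave differently from an interval** (Theorem 7). In a family of binary examples, fixed exams support attempts at exponent $B$. The optimal exponent is asymptotic to $B$ for an interval of useless laws. It is asymptotic to $2B$ for every compact subset of logarithmic capacity zero that contains the right endpoint.

**Contributions.** We give (i) a lower bound for all capped gates, (ii) a matching gate that an adaptive author cannot defeat, and (iii) a finite-dimensional description of the exponent, with cases in which it can be computed.

**What we do not claim.** The optimality results are first-order statements as $N\to\infty$, and we claim no saving at $N=600$. Our gate needs i.i.d. scores within an exam. The exam design of Chettupalli and Dingari provides this, but their betting gate is also valid under a weaker conditional-mean null, and we do not claim that for ours. The lower bound applies under either null.

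## 2 Related work

**Repeated certification.** The closest result is the price theorem of Chettupalli and Dingari (2026, Section 5), whose restriction to fixed exams we remove in the capped regime. Guo (2026) combines sequential tests with online error control for adaptively proposed models. Chatterjee (2026) proves that every certifier pays for selection among candidates on some instance. Tian and Ramdas (2021) show that online family-wise procedures gain power by not charging for conservative nulls. Our gate shares that idea, and Theorem 3 determines how much it can yield under a cap.

**Sparse mixtures.** The attack is related to sparse mixture detection (Ingster, 1997; Donoho and Jin, 2004; Cai and Wu, 2014; Kotekal, 2021) and to the square-root law of covert communication (Bash et al., 2013). For a single useless law, the formula in Proposition 5 is the known detection boundary in large-deviation form. Its Rényi form parallels the soft-covering exponent of Yagli and Cuff (2019). A detection test alone does not give a gate, because the gate must bound the total risk from an author who chooses each law after seeing the running statistics.

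**Tools.** Our exam is a version of Hoeffding's (1965) test. The lower bound uses a variant of the duality between linear estimators and indistinguishable mixtures (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019). Polyanskiy and Wu also use complex analysis to evaluate such dual problems.

## 3 The capped admission problem

**Exam.** Scores lie in a finite set $\mathcal X\subset[0,1]$ that has $d$ elements and contains $0$. This covers rescaled paired differences from pass/fail verifiers. Fix $m_0\in(0,1)$. The null laws form the set $\mathcal N=\{Q:\mathbb E_QX\le m_0\}$. A law $P\notin\mathcal N$ is helpful, and $K_{\inf}=\min_{Q\in\mathcal N}\mathrm{KL}(P\|Q)$. A minimizer is called least favourable.

At attempt $k$ the author chooses a law $Q_k$, using the whole history and private randomness. Given the past and this choice, the version's potential scores $X^{(k)}\in\mathcal X^N$ are i.i.d. $Q_k$. The gate reads them in order and admits or refuses after $\tau_k\le N$ of them. It may randomize, use all earlier transcripts, and read the remaining scores after deciding.

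**Requirements.** A gate is *valid at level $\alpha$* if, for every author, the probability that it ever admits a null version is at most $\alpha$.

Power is required only for honest authors. Fix a nonempty compact set $S\subset\mathcal N$ of laws with full support. An honest lineage has laws $Q_1,\dots,Q_{k-1}\in S$ followed by $P$. Let $E_k(n)$ be the event that the first $k-1$ versions are refused and version $k$ is admitted with $\tau_k\le n$.

**Regime.** We let $N\to\infty$ with
$$\alpha\le\tfrac12,\qquad \frac1N\log\frac1\alpha\to A\in[0,\infty),\qquad M=\lfloor e^{RN}\rfloor\text{ attempts},\quad R>0 .$$
A sequence of valid gates *supports rate $R$* if $\Pr(E_k(N))\to1$ uniformly over $k\le M$ and honest lineages. The supremum of the rates that can be supported is $R^*(S)$.

With $\pi$ uniform on the $M$ attempts, (1) becomes $N(A+R)/K_{\inf}$ to first order. So when $A<K_{\inf}$, gates with fixed exams reach the exponent $K_{\inf}-A$ and no more.

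## 4 A gate that audits its own history

**Statistics.** Enumerate as $g_1,g_2,\dots$ all rational-valued functions $g:\mathcal X^\ell\to[-1,1]$, over all $\ell\ge1$. Let $\ell_j$ be the length for $g_j$, and put $b_j=2\lfloor N/(2\ell_j)\rfloor$. For $x\in\mathcal X^N$, let $F_j(x)$ be the product of $g_j$ over the first $b_j$ disjoint blocks of length $\ell_j$, with an empty product equal to one. Because $b_j$ is even,
$$f_j(Q):=\mathbb E_QF_j=(\mathbb E_Qg_j)^{b_j}\ge0\qquad\text{for every law }Q.\tag{2}$$
Thus an author cannot use one version to offset the expected contribution of another.

**Audits.** The gate keeps sums $Z_1,\dots,Z_N$, all starting at zero. After each decision it tosses an independent coin with success probability $1/N$. On success it reads all $N$ scores and adds $F_j(X^{(k)})$ to each $Z_j$. Index $j$ is *live* until $|Z_j|$ first exceeds $1$, and is then retired permanently.

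**Admission.** At attempt $k$, each null law receives its own level,
$$a_k(Q)=\frac{\alpha}{2N^2}\sum_{j\le N\text{ live}}2^{-j}f_j(Q).$$
Let $\hat P_n$ be the empirical law of the version's first $n$ scores. The gate admits at the first $n\le N$ for which
$$e^{-n\,\mathrm{KL}(\hat P_n\|Q)}\le\frac{a_k(Q)}{(N+1)^{d+1}}\qquad\text{for all }Q\in\mathcal N,\tag{3}$$
and refuses if there is none.

**Proposition 1 (Validity).** *For every $N$, every author as in Section 3 and any number of attempts, this gate admits a null version with probability at most $\alpha/N$.*

The audits read at most one extra variant per attempt on average. Any futility rule may be added without affecting Proposition 1.

## 5 The price of resubmission under a cap

We first define the hiding exponent and show that it determines the cost. We then compute it. Proofs are in Appendix A.

**Definition 2 (Hiding exponent).** Let $\mathcal G_\ell$ be the set of $g:\mathcal X^\ell\to[-1,1]$ such that
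$$|\mathbb E_{Q_0}g|\le e^{-R\ell}\quad\text{and}\quad\mathbb E_{Q_0}g^2\le e^{-R\ell}\qquad\text{for all }Q_0\in S.$$
Put
$$v_\ell(Q)=\max_{g\in\mathcal G_\ell}\mathbb E_Qg,\qquad h(Q)=\inf_{\ell\ge1}\frac1\ell\log\frac1{v_\ell(Q)},\qquad \nu^*=\max_{Q\in\mathcal N}\frac{A+h(Q)}{\mathrm{KL}(P\|Q)}.$$

A statistic in $\mathcal G_N$ sums to order one over $e^{RN}$ honest versions. It takes about $1/v_N(Q)$ versions with law $Q$ to move the best such sum by the same amount.

The constant $e^{-R\ell}$ belongs to $\mathcal G_\ell$, so $0\le h\le R$. A product of members of $\mathcal G_\ell$ and $\mathcal G_{\ell'}$ on disjoint blocks belongs to $\mathcal G_{\ell+\ell'}$, so the infimum is a limit by Fekete's lemma. Each $v_\ell$ is continuous, so $h$ is upper semicontinuous and the maximum defining $\nu^*$ is attained.

**Theorem 3 (Price under a cap).** *In the setting of Section 3, let $0<\nu\le1$.*

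*(a) Suppose $\nu<\nu^*$. For every sequence of valid gates there are $Q_1,\dots,Q_M\in S$, depending on $N$, such that*
$$\frac1M\sum_{k=1}^M\Pr{}_{Q_1,\dots,Q_{k-1},P}\big(E_k(\nu N)\big)\to0.$$

*(b) Suppose $\nu>\nu^*$. The gate of Section 4 has $\Pr(E_k(\nu N))\to1$, uniformly over $k\le M$ and $Q_1,\dots,Q_{k-1}\in S$.*

**What the theorem covers.** Let the helpful version arrive at a uniform attempt $J\le M$, and suppose $\nu^*<1$. Among gates that support rate $R$, the smallest worst-case value of $\mathbb E\tau_J$ is $(\nu^*+o(1))N$. This is the cost that (1) measures. If $\nu^*>1$, rate $R$ cannot be supported.

Part (a) holds even if the gate knows $P$, $S$ and $R$ and reads all $N$ scores of every earlier version. Its attacker draws laws independently from one distribution. By part (b), adaptive attackers can force no higher first-order cost.

**Computing the exponent.** Regard laws as vectors in $\mathbb C^d$. Let $\Gamma$ be the union, over $Q_0\in S$, of the three sets
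$$\Big\{z:\sum_a|z_a|\le1\Big\},\qquad\Big\{z:\sum_a\frac{|z_a|^2}{Q_0(a)}\le e^R\Big\},\qquad\big\{\zeta Q_0:\zeta\in\mathbb C,\ |\zeta|\le e^R\big\}.$$
Its polynomially convex hull $\widehat\Gamma$ consists of the points $z$ with $|F(z)|\le\max_\Gamma|F|$ for every complex polynomial $F$.

**Theorem 4 (Hull formula).** *For every law $Q$ on $\mathcal X$,*
$$e^{h(Q)}=\max\{t\ge0:\ tQ\in\widehat\Gamma\}.$$

The three sets correspond to the constraints on the size, second moment and mean of a statistic. When $S$ is small, the mean constraint costs nothing at laws outside $S$. To state this, write $\mathrm{KL}(T\|S)=\min_{Q_0\in S}\mathrm{KL}(T\|Q_0)$ and
$$h_\theta(Q)=\min_T\big\{\mathrm{KL}(T\|Q)+\theta\,(R-\mathrm{KL}(T\|S))_+\big\},$$
where $T$ ranges over laws on $\mathcal X$. For binary scores we identify a law with its mean.

**Proposition 5 (Closed forms).**

*(a) Always $h_{1/2}\le h\le h_1$, and $h(Q)=R$ if and only if $Q\in S$.*

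*(b) Suppose $S$ is finite, or $\mathcal X=\{0,1\}$ and $S$ has logarithmic capacity zero. Then $h(Q)=h_{1/2}(Q)\le R/2$ for all $Q\notin S$.*

*(c) If $S=\{Q_0\}$ and $Q\ne Q_0$, then*
$$h(Q)=\max_{1\le p\le2}\Big(1-\frac1p\Big)\big(R-D_p(Q\|Q_0)\big),$$
*where $D_p(Q\|Q_0)=\frac1{p-1}\log\sum_aQ(a)^pQ_0(a)^{1-p}$ and $D_1=\mathrm{KL}$.*

For a single useless law, the threshold is therefore
$$\nu^*=\max\left\{\frac{A+R}{\mathrm{KL}(P\|Q_0)},\ \max_{Q\in\mathcal N,\ 1\le p\le2}\frac{A+(1-1/p)\big(R-D_p(Q\|Q_0)\big)}{\mathrm{KL}(P\|Q)}\right\}.$$
The first term guards against an ordinary useless version that gets lucky. The second guards against concealed versions.

**Corollary 6 (Comparison with the entropy price).**

*(a) We have $A/K_{\inf}\le\nu^*\le(A+R)/K_{\inf}$. The upper bound is an equality if and only if $S$ contains a least-favourable law.*

*(b) If $S$ contains no such law and $A>0$, then $\nu^*=A/K_{\inf}$ for all sufficiently small $R>0$.*

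*(c) If $A<K_{\inf}$, then $R^*(S)=\sup\{R>0:\nu^*<1\}$.*

**A grid against an interval.** Take $\mathcal X=\{0,1\}$ and $m_0=1/2$, as when only discordant pairs are scored. Fix a helpful law with mean $p_1\in(1/2,1)$. For small $\eta>0$, set
$$B=\eta^{3/2},\qquad A=K_{\inf}-B,\qquad I=[1/4,\ 1/2-\eta].$$
Fixed exams then reach exponent $B$.

**Theorem 7 (Capacity zero doubles the exponent).** *For all sufficiently small $\eta$, depending only on $p_1$, the following hold.*

*(a) $B\le R^*(I)\le(1+O(\eta^{1/10}))B$.*

*(b) If $S\subset I$ is compact, has logarithmic capacity zero and contains $1/2-\eta$, then*
$$2B\le R^*(S)\le2B+\log\frac1{1-4\eta^2}=(2+O(\eta^{1/2}))B.$$

The two parts have the same useless law nearest to $P$, so no formula based on that law alone can give the exponent. Part (b) includes arbitrarily fine finite grids, held fixed as $N\to\infty$. On a grid, a statistic can have mean exactly zero at every honest law at no first-order cost. On the interval, a polynomial that is tiny throughout $I$ must also be tiny at the nearby borderline law $1/2$.

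## 6 Discussion, limitations and conclusion

**Limitations.** The gate enumerates statistics and loses factors polynomial in $N$, so it establishes attainability and is not a deployment proposal. We do not treat the boundary case $\nu=\nu^*$, continuous scores or false-discovery control across lineages. For general $S$, the hull characterizes the exponent, but we have no closed form.

**Conclusion.** For finitely valued i.i.d. scores, Theorem 3 gives the full first-order improvement that memory allows over the entropy price under a cap. That improvement depends on how many borderline versions can be concealed among an honest author's failures, and hence on the whole set of laws those failures may have.

## Appendix A Proofs

We use the standard facts about types (Cover and Thomas, 2006, Section 11.1). Sequences of length $\ell$ have at most $(\ell+1)^d$ types, and for each type $T$,
$$(\ell+1)^{-d}e^{-\ell\,\mathrm{KL}(T\|Q)}\le Q^{\otimes\ell}(\text{type}=T)\le e^{-\ell\,\mathrm{KL}(T\|Q)}.\tag{4}$$

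### Proposition 1

Condition on the history and on a null $Q_k$. By (4), a pair of a time $n$ and a type satisfying (3) has probability at most $a_k(Q_k)/(N+1)^{d+1}$. There are at most $N(N+1)^d$ such pairs. So version $k$ is admitted with conditional probability at most $a_k(Q_k)$.

Freeze $Z_j$ when $j$ retires. Its increments lie in $[-1,1]$, so $|Z_j|\le2$ always. Its expectation after $k_0$ attempts is
$$\frac1N\sum_{k\le k_0}\mathbb E\big[\mathbf 1\{j\text{ live at }k\}f_j(Q_k)\big].$$
By (2) every term is nonnegative, including those from helpful versions. The sum over all $k$ is therefore at most $2N$. Hence
$$\sum_k\mathbb E\big[\mathbf 1\{Q_k\in\mathcal N\}a_k(Q_k)\big]\le\frac{\alpha}{2N^2}\sum_j2^{-j}\cdot2N\le\frac\alpha N,$$
and a union bound finishes the proof. ∎

### Theorem 3(a)

Choose $Q\in\mathcal N$ with $\nu\,\mathrm{KL}(P\|Q)<A+h(Q)$. Put $W=e^{RN}$ and $v=v_N(Q)$, so that $1/W\le v\le e^{-Nh(Q)}$. For a signed measure $\sigma$ on laws, write $\sigma^{[N]}=\int Q_0^{\otimes N}\,d\sigma(Q_0)$, and let $\|\sigma\|$ be the total mass of $|\sigma|$.

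*Step 1: a decomposition.* We claim that there are a signed measure $\sigma$ on $S$, a probability measure $\mu$ on $S$ and vectors $r_1,r_2\in\mathbb R^{\mathcal X^N}$ with
$$Q^{\otimes N}=\sigma^{[N]}+r_1+r_2,\qquad\|\sigma\|\le vW,\qquad\sum|r_1|\le v,\qquad\sum\frac{r_2^2}{\mu^{[N]}}\le v^2W.\tag{5}$$
Consider the following sets, with $\sigma$ and $\mu$ ranging over signed and probability measures on $S$:
$$C_0=\{\sigma^{[N]}:\|\sigma\|\le W\},\qquad C_1=\Big\{r:\sum|r|\le1\Big\},\qquad C_2=\bigcup_\mu\Big\{r:\sum\frac{r^2}{\mu^{[N]}}\le W\Big\}.$$
All three are compact and convex. For $C_2$, this holds because $(r,u)\mapsto r^2/u$ is jointly convex and the mixtures $\mu^{[N]}$ form a compact convex set of positive vectors. Their support functions at $g$ are
$$W\max_{Q_0\in S}|\mathbb E_{Q_0}g|,\qquad\max|g|,\qquad\Big(W\max_{Q_0\in S}\mathbb E_{Q_0}g^2\Big)^{1/2}.$$
Let $s(g)$ be their sum, which is the support function of $C_0+C_1+C_2$. For $g\ne0$ we have $g/s(g)\in\mathcal G_N$, so $\mathbb E_Qg\le v\,s(g)$. By the separating hyperplane theorem, $Q^{\otimes N}\in v(C_0+C_1+C_2)$. This is (5).

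*Step 2: two populations of versions.* Let $N\ge4$ and $\varepsilon=1/(NvW)$. Both $\varepsilon$ and $\varepsilon\|\sigma\|$ are at most $1/N$. With the Jordan decomposition $\sigma=\sigma_+-\sigma_-$, define
$$\mu_{\rm hon}=\varepsilon\sigma_++(1-\varepsilon\|\sigma_+\|)\mu,\qquad\mu_{\rm att}=\varepsilon\delta_Q+\varepsilon\sigma_-+(1-\varepsilon-\varepsilon\|\sigma_-\|)\mu.$$
These are probability measures on $S$ and on $\mathcal N$, respectively, and both dominate $\mu/2$.

Summing the identity in (5) gives $1-\sigma(S)=\sum(r_1+r_2)$. Therefore
$$\mu_{\rm att}^{[N]}-\mu_{\rm hon}^{[N]}=u_1+u_2,\qquad u_i=\varepsilon\Big(r_i-\mu^{[N]}\sum r_i\Big).$$
The bounds in (5) give
$$\sum|u_1|\le\frac2{NW},\qquad\sum\frac{u_2^2}{\mu^{[N]}}\le\varepsilon^2\sum\frac{r_2^2}{\mu^{[N]}}\le\frac1{N^2W}.$$
At any point of $\mathcal X^N$, the two mixture probabilities $a,b$ satisfy $a+b\ge\mu^{[N]}$. Considering which of $|u_1|$ and $|u_2|$ is larger,
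$$(\sqrt a-\sqrt b)^2\le\min\Big\{|a-b|,\frac{(a-b)^2}{a+b}\Big\}\le2|u_1|+\frac{4u_2^2}{\mu^{[N]}}.$$
So the squared Hellinger distance $\sum(\sqrt a-\sqrt b)^2$ is at most $5/(NW)$. This quantity is subadditive over products, and its square root bounds total variation (Tsybakov, 2009, Section 2.4). The full score arrays of up to $M$ independent versions from the two populations are thus within total variation $\sqrt{5/N}$.

*Step 3: change of measure.* Let $n=\lfloor\nu N\rfloor$. Let $\gamma_k$ be the probability of $E_k(n)$ when the earlier laws are i.i.d. $\mu_{\rm hon}$ and version $k$ has law $P$. The event depends only on the gate's randomness, the earlier arrays and the first $n$ scores of version $k$. By Step 2, replacing $\mu_{\rm hon}$ by $\mu_{\rm att}$ lowers its probability by at most $\sqrt{5/N}$.

By Chebyshev's inequality, the log-likelihood ratio of $P$ to $Q$ on those $n$ scores exceeds $L=\nu N\,\mathrm{KL}(P\|Q)+N^{2/3}$ with $P$-probability $O(N^{-1/3})$. So if we also replace $P$ by $Q$, the event has probability at least $e^{-L}(\gamma_k-\kappa_N)$, where $\kappa_N\to0$ does not depend on $k$.

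Now let the author draw every law independently from $\mu_{\rm att}$. All versions are null, and each has law $Q$ with probability at least $\varepsilon$. The events $E_k(n)$ are disjoint. With $\bar\gamma=M^{-1}\sum_{k\le M}\gamma_k$, validity gives
$$\alpha\ge\varepsilon Me^{-L}(\bar\gamma-\kappa_N).$$
Since $\varepsilon M\ge1/(2Nv)\ge e^{Nh(Q)}/(2N)$,
$$\bar\gamma\le\kappa_N+\exp\big\{N[\nu\,\mathrm{KL}(P\|Q)-A-h(Q)]+o(N)\big\}\to0.$$
Finally, $\bar\gamma$ is the expectation of the average in the theorem when $Q_1,\dots,Q_M$ are i.i.d. $\mu_{\rm hon}$. Some sequence in $S^M$ gives an average no larger than this. ∎

### Theorem 3(b)

*Step 1: finitely many statistics suffice.* Fix $Q\in\mathcal N$. Then $\nu\,\mathrm{KL}(P\|Q)>A+h(Q)$. Each $\mathcal G_\ell$ is convex with $0$ in its interior, so its rational points are dense in it. Hence some $g_j\in\mathcal G_{\ell_j}$ has $\mathbb E_Qg_j>0$ and
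$$\nu\,\mathrm{KL}(P\|Q)>A-\ell_j^{-1}\log\mathbb E_Qg_j.$$
Since $\mathrm{KL}$ is jointly lower semicontinuous, this inequality persists with some slack near $(P,Q)$.

By compactness of $\mathcal N$, there are a finite index set $\mathcal I$, a neighbourhood $U$ of $P$ and $\delta\in(0,\nu)$ with the following properties. Each $j\in\mathcal I$ has $g_j\in\mathcal G_{\ell_j}$. For every $Q\in\mathcal N$, some $j\in\mathcal I$ has $\mathbb E_Qg_j>0$ and
$$(\nu-\delta)\mathrm{KL}(T\|Q)>A+\delta-\ell_j^{-1}\log\mathbb E_Qg_j\qquad\text{for all }T\in U.\tag{6}$$

*Step 2: they stay live.* For $j\in\mathcal I$, put $c_j=e^{2R\ell_j}$. Along a fixed sequence of laws in $S$, the increments of $Z_j$ are independent. Since $b_j\ell_j\ge N-2\ell_j$, each has a nonnegative mean and a second moment that are both at most $c_je^{-RN}/N$. Over $M$ attempts, the total mean and total variance are thus at most $c_j/N$.

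For $N\ge2c_j$, Kolmogorov's maximal inequality bounds the probability that $j$ retires by $4c_j/N$. By Proposition 1, an earlier version is admitted with probability at most $\alpha/N$.

*Step 3: admission.* Let $n=\lfloor\nu N\rfloor$, which is at least $(\nu-\delta)N$ for large $N$. Under $P$, we have $\hat P_n\in U$ with probability tending to one. On that event, (6) gives for every null $Q$ some $j\in\mathcal I$ with
$$e^{-n\,\mathrm{KL}(\hat P_n\|Q)}\le e^{-N(A+\delta)}(\mathbb E_Qg_j)^{N/\ell_j}\le e^{-N(A+\delta)}f_j(Q).$$
For large $N$, every $j\in\mathcal I$ satisfies $j\le N$ and
$$e^{-N(A+\delta)}\le\frac{\alpha2^{-j}}{2N^2(N+1)^{d+1}}.$$
So (3) holds at time $n$ whenever $\hat P_n\in U$ and all indices in $\mathcal I$ are live. None of these bounds depends on $k\le M$ or on the earlier laws in $S$. ∎

### Theorem 4

To $g:\mathcal X^\ell\to\mathbb C$ associate the homogeneous polynomial $G(z)=\sum_xg(x)z_{x_1}\cdots z_{x_\ell}$. Then $G(Q)=\mathbb E_Qg$.

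*If $tQ\in\widehat\Gamma$, then $t\le e^{h(Q)}$.* Let $g\in\mathcal G_\ell$. On the first set defining $\Gamma$, the bound $|g|\le1$ gives $|G|\le1$. On the second, Cauchy–Schwarz gives
$$|G(z)|^2\le\mathbb E_{Q_0}g^2\,\Big(\sum_a\frac{|z_a|^2}{Q_0(a)}\Big)^\ell\le1.$$
On the third, $|G(\zeta Q_0)|=|\zeta|^\ell|\mathbb E_{Q_0}g|\le1$. Hence $|G(tQ)|\le1$, and so $t^\ell v_\ell(Q)\le1$ for all $\ell$.

*If $tQ\notin\widehat\Gamma$, then $t>e^{h(Q)}$.* Take a polynomial $F$ with $|F(tQ)|>1\ge\max_\Gamma|F|$. The set $\Gamma$ is invariant under $z\mapsto e^{i\phi}z$. Taking Fourier coefficients in $\phi$ shows that every homogeneous component of every power $F^k$ is bounded by $1$ on $\Gamma$. There are at most $k\deg F+1$ components, while $|F(tQ)|^k$ grows exponentially. So some homogeneous $G$ of degree $m\ge1$ has $|G(tQ)|>1\ge\max_\Gamma|G|$.

Let $\ell=jm$, and represent $G^j$ by the function $g$ that is constant on type classes. For a type $T$, let $g_T$ be that constant and $n_T$ the size of the class. Put
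$$w_T=\prod_aT(a)^{\ell T(a)},\qquad q_T=\prod_aQ_0(a)^{\ell T(a)},\qquad Q_0\in S.$$
By (4), $n_Tw_T\ge(\ell+1)^{-d}$. The monomial of type $T$ has coefficient $n_Tg_T$ in $G^j$. The polydiscs $\{|z_a|\le T(a)\}$ and $\{|z_a|^2\le e^RQ_0(a)T(a)\}$ lie in $\Gamma$, so Cauchy's estimates on them give
$$n_T|g_T|w_T\le1,\qquad n_T^2|g_T|^2e^{R\ell}q_Tw_T\le1.$$
Consequently,
$$|g|\le(\ell+1)^d,\qquad\mathbb E_{Q_0}|g|^2=\sum_Tn_Tq_T|g_T|^2\le(\ell+1)^{2d}e^{-R\ell}.$$
Also $|\mathbb E_{Q_0}g|\le e^{-R\ell}$, because $e^RQ_0\in\Gamma$. Thus $(\ell+1)^{-d}\operatorname{Re}(e^{i\phi}g)\in\mathcal G_\ell$ for every $\phi$, and
$$v_\ell(Q)\ge(\ell+1)^{-d}|G(Q)|^j.$$
Letting $j\to\infty$ gives $e^{-h(Q)}\ge|G(Q)|^{1/m}>1/t$. ∎

### Proposition 5

*(a)* Let $g\in\mathcal G_\ell$, and let $\bar g_T$ be its average over the class of type $T$. Then $|\bar g_T|\le1$, and Jensen's inequality gives $\bar g_T^2\,Q_0^{\otimes\ell}(\text{type}=T)\le e^{-R\ell}$ for each $Q_0\in S$. By (4),
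$$|\bar g_T|\le(\ell+1)^{d/2}e^{-\ell(R-\mathrm{KL}(T\|S))_+/2}.$$
Summing over types gives $\mathbb E_Qg\le(\ell+1)^{3d/2}e^{-\ell h_{1/2}(Q)}$. Hence $h\ge h_{1/2}$.

The assumptions on $S$ make $\mathrm{KL}(\cdot\|S)$ continuous. Let $T$ attain $h_\theta(Q)$, and choose types $T_\ell\to T$ supported within the support of $T$. Define
$$g_{\theta,\ell}=e^{-\theta\ell(R-\mathrm{KL}(T_\ell\|S))_+}\,\mathbf 1\{\text{type}=T_\ell\}.$$
By (4), $-\ell^{-1}\log\mathbb E_Qg_{\theta,\ell}\to h_\theta(Q)$. For $Q_0\in S$, (4) also gives
$$\mathbb E_{Q_0}g_{1,\ell}^2\le\mathbb E_{Q_0}g_{1,\ell}\le e^{-R\ell},\qquad\mathbb E_{Q_0}g_{1/2,\ell}^2\le e^{-R\ell}.\tag{7}$$
So $g_{1,\ell}\in\mathcal G_\ell$ and $h\le h_1$. Taking $T=Q$ in the definition of $h_1$ gives
$$h(Q)\le(R-\mathrm{KL}(Q\|S))_+,\tag{8}$$
which is less than $R$ outside $S$. On $S$, the mean constraint gives $h=R$.

*(b)* Fix $Q\notin S$. Suppose $w:\mathcal X^m\to[-1,1]$ has $|\mathbb E_{Q_0}w|\le e^{-R\ell}$ on $S$. By (7), the product $e^{-Rm}g_{1/2,\ell}\,w$ on disjoint blocks lies in $\mathcal G_{\ell+m}$, as does its negative. Hence
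$$v_{\ell+m}(Q)\ge e^{-Rm}\,|\mathbb E_Qw|\;\mathbb E_Qg_{1/2,\ell}.\tag{9}$$

If $S=\{Q_1,\dots,Q_m\}$, choose scores $a_i$ with $Q(a_i)\ne Q_i(a_i)$, and put
$$w(y)=\prod_{i\le m}\big(\mathbf 1\{y_i=a_i\}-Q_i(a_i)\big).$$
Its mean is zero on $S$ and nonzero at $Q$. Letting $\ell\to\infty$ in (9) gives $h(Q)\le h_{1/2}(Q)$.

Now let the scores be binary and let $S$ have capacity zero. The Fekete points $s_1,\dots,s_m$ of $S$ satisfy $\max_{s\in S}\prod_i|s-s_i|\le\delta_m^m$, where $\delta_m$ tends to the capacity of $S$ (Ransford, 1995, Section 5.5). Fix $\epsilon>0$, and take $m=\lceil\epsilon\ell\rceil$ and $w(y)=\prod_i(y_i-s_i)$. For large $\ell$ we have $\delta_m^m\le e^{-R\ell}$, while $|\mathbb E_Qw|\ge\operatorname{dist}(Q,S)^m$. Then (9) gives
$$(1+\epsilon)h(Q)\le h_{1/2}(Q)+\epsilon\big(R-\log\operatorname{dist}(Q,S)\big).$$
Let $\epsilon\to0$. In both cases, taking $T=Q$ shows $h_{1/2}(Q)\le R/2$.

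*(c)* Write $\frac12y_+=\max_{0\le s\le1/2}sy$ and put $p=1/(1-s)$. For $T$ supported within the support of $Q$,
$$\mathrm{KL}(T\|Q)-s\,\mathrm{KL}(T\|Q_0)=(1-s)\sum_aT(a)\log\frac{T(a)}{Q(a)^pQ_0(a)^{1-p}}.$$
This is continuous and convex in $T$, with minimum $-sD_p(Q\|Q_0)$. The left side is affine in $s$. The minimax theorem therefore gives $h_{1/2}(Q)=\max_s s\,(R-D_p(Q\|Q_0))$, and (b) applies. ∎

### Corollary 6

*(a)* The bounds follow from $0\le h\le R$. Since the maximum defining $\nu^*$ is attained, the upper bound is an equality exactly when some null $Q$ has $h(Q)=R$ and $\mathrm{KL}(P\|Q)=K_{\inf}$. Apply Proposition 5(a).

*(b)* By compactness of $S$ and Pinsker's inequality, there are $c,\rho>0$ such that $\mathrm{KL}(Q\|S)<\rho$ implies $\mathrm{KL}(P\|Q)\ge K_{\inf}+c$. Take $R\le\min\{\rho,Ac/K_{\inf}\}$. For these $Q$, the ratio defining $\nu^*$ is at most $(A+R)/(K_{\inf}+c)\le A/K_{\inf}$. For all other $Q$, (8) gives $h(Q)=0$.

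*(c)* Call the supremum $R_0$. It is positive by (a), and Theorem 3(b) gives $R^*(S)\ge R_0$.

For the converse, let $R'>R>R_0$. A statistic of length $\ell$ that meets Definition 2 at rate $R'$ also meets it at rate $R$ and length $\lfloor\ell R'/R\rfloor$, by ignoring the extra scores. Hence $h(Q;R')\ge(R'/R)\,h(Q;R)$. At rate $R$ we have $\nu^*\ge1>A/K_{\inf}$, so a maximizing $Q$ has $h(Q;R)>0$. Therefore $\nu^*>1$ at rate $R'$, and Theorem 3(a) rules that rate out. ∎

### Theorem 7

By Theorem 3, $\nu^*<1$ at rate $R$ implies $R^*\ge R$, and $\nu^*>1$ implies $R^*\le R$. The least-favourable law is $1/2$, so $\nu^*>1$ whenever $h(1/2)>B$.

*(a)* The lower bound follows from Corollary 6(a). For the upper bound, put $\rho=\eta^{4/5}$ and assume $\rho\le1/4$. For $g\in\mathcal G_\ell$, let
$$G(z)=\sum_{x\in\{0,1\}^\ell}g(x)\big(\tfrac12+z\big)^{\sum x_i}\big(\tfrac12-z\big)^{\ell-\sum x_i}.$$
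On the disc $|z|\le\rho$,
$$|G(z)|\le\big(|\tfrac12+z|+|\tfrac12-z|\big)^\ell\le(1+4\rho^2)^{\ell/2}\le e^{2\ell\rho^2}.$$
On the slit $[-\rho,-\eta]$ we have $\frac12+z\in I$, so $|G(z)|\le e^{-R\ell}$.

The harmonic measure of the slit, seen from $0$ in the slit disc, is
$$\omega=1-\frac4\pi\arctan\sqrt{\eta/\rho}\ \ge\ 1-\frac4\pi\eta^{1/10}.$$
This classical formula follows by rescaling to the unit disc, moving the tip of the slit to the centre by a disc automorphism, and taking a square root. The two-constants theorem (Ransford, 1995, Section 4.3) then gives
$$\ell^{-1}\log|G(0)|\le-R\omega+2\rho^2(1-\omega).$$
Since $\rho^2=B\eta^{1/10}$, we obtain $h(1/2)\ge R\omega-2B\eta^{1/10}$. This exceeds $B$ once
$$R>B\,\frac{1+2\eta^{1/10}}{1-(4/\pi)\eta^{1/10}}.$$

*(b)* Let $R<2B$. For null $Q\notin S$, Proposition 5(b) gives
$$A+h(Q)\le A+R/2<K_{\inf}\le\mathrm{KL}(P\|Q).$$
The function $q\mapsto\mathrm{KL}(P\|q)$ is convex, with derivative $-2(2p_1-1)$ at $1/2$. So for $Q\in S$ and $\sqrt\eta<2(2p_1-1)$,
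$$\mathrm{KL}(P\|Q)\ge K_{\inf}+2(2p_1-1)\eta>K_{\inf}+B>A+R.$$
Thus $\nu^*<1$, and $R^*(S)\ge2B$.

Conversely, shrinking $S$ to $\{1/2-\eta\}$ can only decrease $h$. Proposition 5(c) with $p=2$ gives
$$h(1/2)\ge\frac12\Big(R-\log\frac1{1-4\eta^2}\Big),$$
which exceeds $B$ whenever $R$ exceeds the stated upper bound. ∎
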